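\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Which deepest fit does the sample choose?\\ Depth estimators under point mass contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum bias curves of Tukey's median and of the deepest scatter matrix are attained at point mass contaminations. At these distributions the deepest fits typically fill a segment, which joins the true parameter to a fit of maximal bias. We ask which part of the segment is chosen by a large sample. In every dimension $p\ge2$ we prove that $t\sqrt n$ coincident outliers send all the deepest fits to the most biased end, up to an error of order $n^{-1/2}$ that does not grow with $t$. Hence no rule for breaking ties reduces the bias, and Tukey's median moves twice as far as its influence function predicts. A fixed fraction of outliers in a small cluster selects the same end. For a fixed fraction of exactly coincident outliers in the plane, the law of large numbers fails. The set of deepest fits converges in distribution to a random subsegment, which we describe by a Poisson process, and its centroid does not settle at any value.
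\end{abstract}

\section{Introduction}

Since Huber (1964), the damage that outliers can do to an estimator has been measured by evaluating a functional at contaminated distributions. The maximum bias, the contamination sensitivity and the influence function are all defined in this way. They describe the estimator to the extent that, in large samples, it follows the functional.

Much is known about these measures for halfspace depth. Donoho and Gasko (1992) studied the breakdown point of Tukey's median; Chen and Tyler (2002) obtained its maximum bias and its influence function, with ties resolved by averaging; Chen, Gao and Ren (2018) and Paindaveine and Van Bever (2018) developed the depth of scatter matrices, the former with error bounds of optimal order under contamination; Bo\v{c}inec and Nagy (2025) carried such bounds over to $\alpha$-symmetric models. The limit distribution of the sample median was studied by Nolan (1999), Bai and He (1999) and Mass\'e (2002), at distributions with a unique deepest point. Mizera and Volauf (2002) examined the continuity of deepest sets and gave examples in which it fails.

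Our starting point is the paper of Adrover and Ruiz (2025), who derive the maximum bias of the deepest scatter matrix. They place a point mass on the normal model and exhibit one deepest matrix with extreme eigenvalues, observing that uniqueness is not to be expected. In fact the uncontaminated parameter is just as deep, and so is every matrix in between. The functional can therefore be given any bias from zero to the maximum, according to how the tie is broken, and this happens at the very distributions used to compute the bias and to run simulations. The usual consistency argument only says that the estimator approaches the set of tied fits. To our knowledge, it has not been asked where in that set it goes.

We find that the sampling noise breaks the tie, and that it does so in favor of the outliers. The reason is that the deepest fit is held in place by halfspaces or slabs that just miss the outliers. In the population the worst of them graze the outliers, and a move of the fit toward the outliers leaves them unchanged. In a sample the worst ones tend to be slightly tilted, and then the same move increases the depth. Under contamination of order $n^{-1/2}$ the gain is of order $\sqrt n$ observations and is decisive. Under fixed contamination in the plane the gain is a bounded number of observations, and the outcome remains random.

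Section 2 sets up a common notation for the two depths. Section 3 identifies the segment of deepest fits. Section 4 treats contamination of order $n^{-1/2}$ in any dimension, and Section 5 treats a fixed fraction of outliers. Section 6 contains some final comments. All proofs are in the Appendix.

\section{Location and scatter depth: a review}

Let $p\ge2$, $P_0=N(0,I_p)$ and $\beta=\{\Phi^{-1}(3/4)\}^2$, and let $\varphi$ be the standard normal density. Tukey's depth and the scatter depth with known location both have the form
\[
D(\theta,P)=\inf_{\ell}P\{\ell(f(X))\ge\ell(\theta)\}.
\]
The infimum runs over a family of linear forms $\ell$, which we call \emph{tests}. With $u$ ranging over the unit sphere $\mathcal S^{p-1}$, the ingredients are as follows.
\begin{center}
\begin{tabular}{llllll}
\hline
 & $\theta$ & $f(y)$ & $\ell(\theta)$ & $\theta_0$ & $\kappa$\\ \hline
location & vector & $y$ & $u^t\theta$ & $0$ & $\varphi(0)$\\
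scatter & positive definite matrix & $yy^t$ & $\pm u^t\theta u$ & $\beta I$ & $\varphi(\sqrt\beta)/\sqrt\beta$\\ \hline
\end{tabular}
\end{center}
Under $P_0$, each $\ell(f(X))$ has median $\ell(\theta_0)$, and its density there is $\kappa$. We write $\|\theta\|=\max_\ell\ell(\theta)$, which is the Euclidean norm or the operator norm.

Let $M(P)$ be the convex set of maximizers of $D(\cdot,P)$. Put $M_n=M(P_n)$, where $P_n$ is the empirical distribution of $n$ independent observations. A deepest estimator is any element of $M_n$, and the customary choice is the centroid.

The outliers are located at $x=re$, with $e\in\mathcal S^{p-1}$. We assume throughout that

\medskip
A1. $r>0$ in the location case and $r>\sqrt\beta$ in the scatter case.
\medskip

\noindent Let $\Delta_x$ be the point mass at $x$, and set
\[
P_\varepsilon=(1-\varepsilon)P_0+\varepsilon\Delta_x,\quad \delta=\frac{\varepsilon}{1-\varepsilon},\quad a=f(x),\quad w=a-\theta_0,\quad \theta_s=\theta_0+sw .
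\]
By equivariance, the results extend to any nonsingular normal model.

\section{The deepest fits under a point mass contamination}

For a fixed level of contamination we also assume that

\medskip
A2. $0<\varepsilon<1/3$ and, in the location case, $r>b_\varepsilon=\Phi^{-1}(1/2+\delta)$.
\medskip

\noindent Here $b_\varepsilon$ is the maximum bias of Tukey's median. The extreme eigenvalues found by Adrover and Ruiz (2025) are $l_\pm=\{\Phi^{-1}(3/4\pm\delta/2)\}^2$. Define $s_\varepsilon\in(0,1)$ by
\[
s_\varepsilon=\frac{b_\varepsilon}{r}\quad\text{(location)},\qquad
s_\varepsilon=\min\Big\{\frac{l_+-\beta}{r^2-\beta},\,1-\frac{l_-}{\beta}\Big\}\quad\text{(scatter)},
\]
and call $\theta^*_\varepsilon=\theta_{s_\varepsilon}$ the \emph{far end}. In the location case its norm is $b_\varepsilon$. In the scatter case its largest eigenvalue is $l_+$ or its smallest one is $l_-$. The location part of the next lemma goes back to Chen and Tyler (2002).

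\begin{lemma}\label{segment}
Under A2, the maximal depth at $P_\varepsilon$ is $(1-\varepsilon)/2$, and $M(P_\varepsilon)=\{\theta_s:0\le s\le s_\varepsilon\}$.
\end{lemma}

\begin{remark}\label{influence}
As $\varepsilon\to0$,
\[
\theta^*_\varepsilon=\theta_0+\varepsilon J(x)+o(\varepsilon),\qquad J(x)=\frac{w}{\kappa\|w\|}.
\]
Thus the centroid functional has influence function $J(x)/2$. For Tukey's median this is $\sqrt{\pi/2}\,x/\|x\|$.
\end{remark}

Consider now a sample with $N$ observations from $P_0$, called clean, and $m=n-N$ observations at $x$. We say that a test is \emph{blind} at $\theta$ if $\ell(a)<\ell(\theta)$, that is, if it does not count the outliers. For each test, count the clean observations with $\ell(f(X_i))\ge\ell(\theta)$. Let $V_n(\theta)$ be the minimum of these counts over all tests, and let $U_n(\theta)$ be the minimum over the blind tests.

\begin{lemma}\label{monotone}
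We have $nD(\theta,P_n)=\min\{U_n(\theta),m+V_n(\theta)\}$. Moreover, $U_n(\theta+\lambda(a-\theta))$ is nondecreasing in $\lambda\in[0,1)$.
\end{lemma}

What the estimator does depends on whether this monotonicity is strict.

\section{Contamination of order $n^{-1/2}$}

Contamination of size $t/\sqrt n$ is the setting in which an influence function is expected to give the bias of an estimator; see Rieder (1994). According to Remark \ref{influence}, the centroid should then be displaced by about $tJ(x)/(2\sqrt n)$.

Let $A_u=\{y:u^ty\ge0\}$ in the location case and $A_u=\{y:|u^ty|\ge\sqrt\beta\}$ in the scatter case. The fluctuations of the clean counts are described by the continuous centered Gaussian field $W$ on $\mathcal S^{p-1}$ with covariance $P_0(A_u\cap A_v)-1/4$. The following lemma shows that no smooth perturbation of $W$ attains its minimum over a spherical cap on the rim of the cap. The perturbation may depend on $W$.

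\begin{lemma}\label{rim}
Fix $e\in\mathcal S^{p-1}$ and $c\in(-1,1)$, and let $\mathcal C=\{u\in\mathcal S^{p-1}:u^te\le c\}$. With probability one, every $u_0\in\mathcal S^{p-1}$ with $u_0^te=c$ satisfies
\[
\liminf_{u\to u_0,\ u\in\mathcal C}\frac{W(u)-W(u_0)}{\|u-u_0\|}=-\infty .
\]
\end{lemma}

We can now state our first main result.

\begin{theorem}\label{local}
Let $p\ge2$. There is a constant $C$, depending only on $p$ and $r$, with the following property. For all $t>0$ and $y>0$, if the sample is drawn from $P_{t/\sqrt n}$, then
\[
\limsup_{n\to\infty}\Pr\Big(\sup_{\theta\in M_n}\big\|\sqrt n(\theta-\theta_0)-tJ(x)\big\|\ge y\Big)\le\Pr\big(C\|W\|_\infty\ge y\big).
\]
\end{theorem}

\begin{remark}
The right-hand side does not depend on $t$. Hence, if $\sqrt n\,\varepsilon_n\to\infty$ slowly enough, every deepest estimator satisfies $(\hat\theta_n-\theta_0)/\varepsilon_n\to J(x)$ in probability under $P_{\varepsilon_n}$. This limit is twice the influence function of the centroid. Its norm $1/\kappa$ is the slope at $0$ of the maximum bias measured in $\|\cdot\|$. So, to first order, every point mass allowed by A1 is least favorable for every deepest estimator.
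\end{remark}

The same argument shows that heavier contamination, and in particular a fixed fraction of outliers, never lets the estimator return to the unbiased end at the parametric rate.

\begin{corollary}\label{escape}
Suppose that $\varepsilon_n\le1/3$ and $\sqrt n\,\varepsilon_n\to\infty$. Under $P_{\varepsilon_n}$, $\sqrt n\inf_{\theta\in M_n}\|\theta-\theta_0\|\to\infty$ in probability.
\end{corollary}

\section{A fixed fraction of outliers}

\subsection{Any dimension}

The sample deepest set always reaches the far end. A very small dispersion of the outliers removes the rest of the segment.

\begin{theorem}\label{fixed}
Let $p\ge2$ and assume A2.
\begin{enumerate}
\item[(i)] Under $P_\varepsilon$, both $\sup_{\theta\in M_n}\operatorname{dist}(\theta,M(P_\varepsilon))$ and $\operatorname{dist}(\theta^*_\varepsilon,M_n)$ tend to $0$ in probability.
\item[(ii)] Let $\sigma_n\to0$ and $n\sigma_n/\log n\to\infty$. Under $(1-\varepsilon)P_0+\varepsilon N(x,\sigma_n^2I)$, we have $\sup_{\theta\in M_n}\|\theta-\theta^*_\varepsilon\|\to0$ in probability.
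\end{enumerate}
\end{theorem}

\begin{remark}
The proof of (ii), with probabilities in place of counts, shows that $M((1-\varepsilon)P_0+\varepsilon N(x,\sigma^2I))$ shrinks to $\theta^*_\varepsilon$ as $\sigma\downarrow0$. Consequently the maximum bias curve of Adrover and Ruiz (2025) is valid for every rule of breaking ties.
\end{remark}

\subsection{The random limit in the plane}

Let $p=2$. Put $(q,R)=(1,r)$ in the location case and $(q,R)=(2,\sqrt{r^2-\beta})$ in the scatter case. Let $\psi(v)=v\Phi(v)+\varphi(v)=\int(v-h)_+\varphi(h)\,dh$.

Take a Poisson process of points $(h,z)\in\mathbb R^2$ with intensity $\varphi(h)\,dh\,dz$. Add an independent point $(H,0)$, where $H$ has density $(R-h)_+\varphi(h)/\psi(R)$. For an affine function $g$, define
\[
F(g)=\#\{0<z\le g(h)\}-\#\{g(h)<z\le0\},\qquad F^\circ(g)=F(g)-\#\{z=g(h)\}.
\]
Condition on the event
\[
\mathcal E=\{F(g)<0\text{ for every }g\text{ with }g(R)=0\text{ and }g(0)<0\},
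\]
which has probability $R/\psi(R)$. Let $F_j$, $1\le j\le q$, be independent copies of the conditioned $F$, and let $\iota$ be independent of them and uniform on $\{0,1\}$. For $0<s<1$ set
\[
K_j(s)=\max_{z\in\mathbb R}\ \min\Big\{\min_{g(sR)=z,\ g(R)<0}F_j(g),\ \min_{g(sR)=z,\ g(R)>0}\big(-\iota-F_j^\circ(g)\big)\Big\},
\]
and $K=\min_{j\le q}K_j$. The function $K$ is integer valued and nondecreasing. It records the best blind count available near $\theta_s$, relative to $\lceil N/2\rceil$. Its last jump before the far end occurs at
\[
S=\inf\{s>0:K(s)=K(s_\varepsilon)\}.
\]

\begin{theorem}\label{plane}
Let $p=2$ and assume A2. Under $P_\varepsilon$, the set $M_n$ converges in distribution, in the Hausdorff metric, to the random segment $\{\theta_s:S\le s\le s_\varepsilon\}$. Moreover:
\begin{enumerate}
\item[(i)] The law of $S$ has no atoms, and its support is $[0,s_\varepsilon]$. For $0\le s<s'\le s_\varepsilon$,
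\[
\Pr(s<S\le s')\ge\frac{\pi(s')^q-\pi(s)^q}{2}>0,\qquad
\pi(s)=\Big\{\frac{sR}{\psi(sR)}\Big\}^2\Big\{\Phi(sR)+\frac{\varphi(sR)}{R}\Big\}.
\]
\item[(ii)] For fixed $x$, $S/s_\varepsilon\to1$ in probability as $\varepsilon\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{nolimit}
Let $p=2$ and assume A2. Under $P_\varepsilon$, neither Tukey's median nor the deepest scatter matrix, defined as the centroid of $M_n$, converges in probability to a constant.
\end{corollary}

Part (ii) gives the factor two of Section 4 again, now with $n\to\infty$ first and $\varepsilon\to0$ afterwards. Table \ref{table} evaluates the bound in part (i).

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
$\varepsilon$ & 0.1 & 0.2 & 0.3\\ \hline
bias of the centroid functional, $b_\varepsilon/2$ & 0.14 & 0.34 & 0.73\\
bias of the far end, $b_\varepsilon$ & 0.28 & 0.67 & 1.47\\
lower bound for $\Pr(S\le s_\varepsilon/2)$ & 0.02 & 0.11 & 0.29\\
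lower bound for $\Pr(S>s_\varepsilon/2)$ & 0.06 & 0.15 & 0.16\\ \hline
\end{tabular}
\caption{The bivariate Tukey median with outliers at distance $r=5$.}
\label{table}
\end{table}

\section{Concluding remarks}

At a point mass contamination, the deepest location and scatter functionals appear to leave room for lowering the bias by a good choice among the tied fits. Our results show that the sample largely takes this room away. In every dimension the estimators go to the most biased fit, both under contamination of order $n^{-1/2}$ and under a tight cluster of fixed mass. In these situations it is the maximum bias curve, rather than the influence function, that describes them. For a fixed point mass in the plane, no functional describes the centroid, although upper bounds on its error over the neighborhood remain valid.

Two cases are not settled here. For $p\ge3$ and a fixed point mass we have proved only Corollary \ref{escape} and Theorem \ref{fixed}(i), and we do not know whether the limit is random. We have also not covered all the rates $\varepsilon_n\to0$ between those of Sections 4 and 5.

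\appendix
\section*{Appendix}
\section{Proofs}

The letters $c_0$ and $C$ denote positive constants that may change from line to line. We use three facts about a Vapnik--Chervonenkis (VC) class of sets. All the classes below are of this kind.
\begin{enumerate}
\item[(E1)] If all the sets lie in one set of probability $\tau$, the expected supremum of the absolute difference between the counts and their means is at most $C\sqrt{n\tau}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
\item[(E2)] The class is Donsker (same reference, Chapters 2.5 and 2.6).
\item[(E3)] With probability tending to one, every set of probability at least $C\log n/n$ contains an observation (Haussler and Welzl, 1987).
\end{enumerate}
In (E1) and (E3), $C$ depends only on the VC dimension.

\subsection{Proofs in Section 3}

\noindent\textbf{Proof of Lemma \ref{segment}.} The inequality $D(\theta,P_\varepsilon)\ge(1-\varepsilon)/2$ holds if and only if
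\begin{equation}\label{two}
\ell(\theta-\theta_0)\le0\ \text{ for every blind test, and }\ D(\theta,P_0)\ge1/2-\delta .
\end{equation}
A test with $\ell(w)=0$ and $\ell(\theta-\theta_0)>0$ is blind. Since $-\ell$ is also a test, the first condition forces $\ell(\theta-\theta_0)=0$ whenever $\ell(w)=0$. We claim that, for a vector or symmetric matrix $\xi$,
\begin{equation}\label{kernel}
\ell(\xi)=0\text{ for all tests with }\ell(w)=0\quad\Longrightarrow\quad\xi\in\mathbb Rw .
\end{equation}
This is clear for location. For scatter, put $c=\sqrt\beta/r$. The form $u^t\xi u$ vanishes at $u=ce\pm\sqrt{1-c^2}\,v$ for every unit vector $v\perp e$. Hence $e^t\xi v=0$ and $(1-c^2)v^t\xi v=-c^2e^t\xi e$. These equations define a line of matrices, and the line contains $w$.

Thus $\theta=\theta_s$ for some $s$. A test is blind at $\theta_s$ when $(1-s)\ell(w)<0$, so the first condition in (\ref{two}) means $0\le s\le1$. The second means $\|\theta_s\|\le b_\varepsilon$ in the location case. In the scatter case it means that the eigenvalues $\beta+s(r^2-\beta)$ and $\beta(1-s)$ lie in $[l_-,l_+]$. Together the conditions give $0\le s\le s_\varepsilon$. For such $s$, blind tests with $\ell(w)\uparrow0$ show that the depth is exactly $(1-\varepsilon)/2$. \hfill$\square$

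\medskip
\noindent\textbf{Proof of Lemma \ref{monotone}.} A blind test counts no outlier and any other test counts all $m$, which gives the formula. Let $\theta'=\theta+\lambda(a-\theta)$. Since $a-\theta'=(1-\lambda)(a-\theta)$, the same tests are blind at $\theta$ and at $\theta'$. For each of them $\ell(\theta')$ decreases with $\lambda$, so its count does not decrease. \hfill$\square$

\subsection{Proofs in Section 4}

The next proof uses two ideas from the theory of persistence probabilities. The first is that a Cameron--Martin drift does not change a persistence exponent; see Aurzada and Dereich (2013). The second is to bound such a probability by counting records. The exponent $d-1/2$ that emerges is the one found by Molchan (2017) for L\'evy's Brownian motion at a boundary point of a $d$-dimensional domain.

\medskip
\noindent\textbf{Proof of Lemma \ref{rim}.} Put $d=p-1$. The law of $W$ is orthogonally invariant, and $E\{W(u)-W(v)\}^2=P_0(A_u\triangle A_v)\le C\|u-v\|$. So $W$ is H\"older continuous of every order below $1/2$, and $E\|W\|_\infty<\infty$.

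Fix $L>0$ and a small $\eta>0$. By countable additivity, it suffices to show that the following event $\mathcal B$ is null: for some $u_0$ on the rim,
\[
W(u)-W(u_0)\ge-L\|u-u_0\|\quad\text{for all }u\in\mathcal C\text{ with }\|u-u_0\|\le2\eta .
\]
Choose $\alpha<1/2<\nu<1$ and $\vartheta<1$ such that
\begin{equation}\label{exponents}
\vartheta\,\frac{\alpha}{\nu}\,(d-\nu)>d-1 .
\end{equation}
This is possible because the left side tends to $d-1/2$ as $\alpha,\nu\to1/2$ and $\vartheta\to1$.

\emph{Step 1: discretization.} For $v$ on the rim and $\rho>0$, define the events
\begin{align*}
E_v&=\{W(u)-W(v)\ge-L\|u-v\|-2\rho^\alpha\ \text{ for all }u\in\mathcal C,\ \|u-v\|\le\eta\},\\
E'_v&=\{W(u)-W(v)\ge\|u-v\|^\nu-2\rho^\alpha\ \text{ for all }u\in\mathcal C,\ \|u-v\|\le\eta\}.
\end{align*}
Their probabilities do not depend on $v$. The rim has a $\rho$-net with at most $C\rho^{-(d-1)}$ points. With probability tending to one as $\rho\to0$, $W$ varies by at most $\rho^\alpha$ over distances at most $\rho$. In that case $\mathcal B$ implies $E_v$ for some net point $v$. Therefore
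\begin{equation}\label{net}
\Pr(\mathcal B)\le C\rho^{-(d-1)}\Pr(E_v)+o(1).
\end{equation}

\emph{Step 2: adding a cusp.} Write $W(u)=\mathbb W(1_{A_u}-1/2)$, where $\mathbb W$ is Gaussian white noise on $L^2(P_0)$. The function
\[
\chi(y)=\{1-2\cdot1_{A_v}(y)\}\operatorname{dist}(y,\partial A_v)^{\nu-1}
\]
belongs to $L^2(P_0)$, because $\nu>1/2$. Shifting $\mathbb W$ by $\chi$ adds to $W$ a function $G$ with
\[
G(u)-G(v)=\int_{A_u\triangle A_v}\operatorname{dist}(y,\partial A_v)^{\nu-1}\,dP_0(y).
\]
On $A_u\triangle A_v$ we have $\operatorname{dist}(y,\partial A_v)\le\|u-v\|\,\|y\|$. For $\|u-v\|\le\eta$, the part of this set with $\|y\|\le2$ has probability at least $c_0\|u-v\|$. Hence $G(u)-G(v)\ge c_0\|u-v\|^\nu$.

Adding a large fixed multiple of $G$ thus carries $E_v$ into $E'_v$. The Cameron--Martin density of this shift has moments of all orders and does not depend on $\rho$. By H\"older's inequality,
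\begin{equation}\label{shift}
\Pr(E_v)\le C\Pr(E'_v)^\vartheta .
\end{equation}

\emph{Step 3: counting records.} Let $e_\tau$ be the vector $e$ rotated toward $v$ through the angle $\tau$. The derivative of $v^te_\tau$ at $\tau=0$ is $\sqrt{1-c^2}>0$. So $v$ has a neighborhood $\mathcal U$, of diameter at most $\eta$, on which the equation $u^te_\tau=c$ has a unique small solution $\tau(u)$. Moreover, for $u,u'\in\mathcal U$, the inequality $\tau(u')\ge\tau(u)$ implies $u'^te_{\tau(u)}\le c$.

Call $u\in\mathcal U$ a record if
\[
W(u')-W(u)\ge\|u'-u\|^\nu-2\rho^\alpha\quad\text{for all }u'\in\mathcal U\text{ with }\tau(u')\ge\tau(u).
\]
An orthogonal map sends $(v,e)$ to $(u,e_{\tau(u)})$. Hence each $u$ is a record with probability at least $\Pr(E'_v)$.

Put $\rho_1=(4\rho^\alpha)^{1/\nu}$, and take at least $c_0\rho_1^{-d}$ points of $\mathcal U$ at mutual distances at least $\rho_1$. List the records among them in nondecreasing order of $\tau$. From each one to the next, $W$ increases by at least $\rho_1^\nu/2$. So there are at most $1+4\|W\|_\infty\rho_1^{-\nu}$ records. Taking expectations gives $\Pr(E'_v)\le C\rho_1^{d-\nu}$.

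By (\ref{exponents}) and (\ref{shift}), the right side of (\ref{net}) tends to $0$ as $\rho\to0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{local}.} For the test with direction $u$, write $W(\ell)=W(u)$, with a minus sign for the negative scatter tests. Then $W(-\ell)=-W(\ell)$. Define
\[
\Lambda_n(\xi)=n^{-1/2}\{nD(\theta_0+\xi/\sqrt n,P_n)-N/2\}.
\]

\emph{Step 1: the limit criterion.} We have $m/\sqrt n\to t$ in probability, and $1/2-D(\theta,P_0)\ge c_0\min\{\|\theta-\theta_0\|,1\}$. By (E1), $\Lambda_n(0)\ge-O_P(1)$ and $\Lambda_n(\xi)\le O_P(1)-c_0\min\{\|\xi\|,\sqrt n\}$ uniformly in $\xi$. So the set of maximizers of $\Lambda_n$ is bounded in probability.

By (E2), the clean counts, centered at $N/2$ and divided by $\sqrt n$, converge in distribution to $W(\ell)-\kappa\ell(\xi)$, uniformly over $\ell$ and over bounded $\xi$. The blind tests are those with $\ell(w)<\ell(\xi)/\sqrt n$. By A1 these sets converge to $\{\ell(w)\le0\}$ in the Hausdorff metric, uniformly over bounded $\xi$. Lemma \ref{monotone} now shows that $\Lambda_n$ converges in distribution, uniformly on compact sets, to the concave function $\Lambda=\min\{U,t+V\}$, where
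\[
U(\xi)=\min_{\ell(w)\le0}\{W(\ell)-\kappa\ell(\xi)\},\qquad V(\xi)=\min_\ell\{W(\ell)-\kappa\ell(\xi)\}.
\]
Let $\mathcal K$ be a compact set. Apply the portmanteau theorem to the event that the supremum over $\mathcal K$ is at least the supremum over a larger ball. It shows that the upper limit of the probability that $\mathcal K$ contains a maximizer of $\Lambda_n$ is at most the corresponding probability for $\Lambda$. It remains to prove that, almost surely, every maximizer $\xi$ of $\Lambda$ satisfies $\|\xi-tJ(x)\|\le C\|W\|_\infty$.

\emph{Step 2: strict monotonicity.} Near a test with $\ell(w)=0$, the set $\{\ell(w)\le0\}$ coincides with a spherical cap. Its rim is $u^te=0$ for location and $u^te=\pm\sqrt\beta/r$ for scatter. Apply Lemma \ref{rim} to $W$ and $-W$ on these finitely many caps. Since $\ell(\xi)$ is Lipschitz in $u$, we conclude that almost surely, for all $\xi$ at once, the minimum defining $U(\xi)$ is attained only at tests with $\ell(w)<0$. If $\lambda>0$ and $\ell$ attains the minimum at $\xi+\lambda w$, then
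\begin{equation}\label{strict}
U(\xi)\le W(\ell)-\kappa\ell(\xi)=U(\xi+\lambda w)+\kappa\lambda\ell(w)<U(\xi+\lambda w).
\end{equation}

\emph{Step 3: locating the maximizers.} Let $\xi$ maximize $\Lambda$. If $U(\xi)<t+V(\xi)$, a small step in the direction $w$ would increase $\Lambda$, by (\ref{strict}). Hence $\Lambda(\xi)=t+V(\xi)\le U(\xi)$.

We have $\Lambda(\xi)\ge\Lambda(0)\ge-\|W\|_\infty$. Also $U\le0$, because both $\ell$ and $-\ell$ enter the minimum when $\ell(w)=0$. Since $|V(\xi)+\kappa\|\xi\||\le\|W\|_\infty$, it follows that
\begin{equation}\label{norm}
\big|\,t-\kappa\|\xi\|\,\big|\le2\|W\|_\infty .
\end{equation}

The inequality $U(\xi)\ge-\|W\|_\infty$ gives $\kappa\ell(\xi)\le2\|W\|_\infty$ whenever $\ell(w)\le0$. By (\ref{kernel}), $\max_{\ell(w)=0}\ell(\xi)$ is a seminorm with kernel $\mathbb Rw$. So $\|\xi-\lambda w\|\le C\|W\|_\infty$ for some real $\lambda$. A test with $\ell(w)=-\|w\|$ shows that $\lambda\ge-C\|W\|_\infty$. Then (\ref{norm}) yields $|\lambda-t/(\kappa\|w\|)|\le C\|W\|_\infty$, which is the required bound. \hfill$\square$

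\medskip
\noindent\textbf{Proof of Corollary \ref{escape}.} Define $\Lambda_n$ as above, with $\sqrt N$ in place of $\sqrt n$. Since $m/\sqrt N\to\infty$, its limit on compact sets is $U$. By (\ref{strict}), $U$ has no local maximizer. Hence the probability that a given compact set contains a maximizer of $\Lambda_n$ tends to $0$. \hfill$\square$

\subsection{Proofs in Section 5}

Let $\ell_e$ be the test with $u=e$ and the positive sign. We call $\ell_e(\theta-\theta_0)/\ell_e(w)$ the \emph{level} of $\theta$, so that $\theta_s$ has level $s$.

\medskip
\noindent\textbf{Proof of Theorem \ref{fixed}.} In both parts the sampling distribution $Q_n$ converges weakly to $P_\varepsilon$, and $\sup_\theta|D(\theta,P_n)-D(\theta,Q_n)|\to0$ in probability by (E1). We have $D(\theta_0,Q_n)\ge(1-\varepsilon)/2$ and $D(\theta,Q_n)\le(1-\varepsilon)\{D(\theta,P_0)+\delta\}$. Since $\delta<1/2$, the set $M_n$ lies in a fixed compact subset of the parameter space with probability tending to one. It is closed, because depth is upper semicontinuous.

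If $\theta^{(n)}\to\theta$, the portmanteau theorem applied to each test gives $\limsup D(\theta^{(n)},Q_n)\le D(\theta,P_\varepsilon)$. By Lemma \ref{segment}, the maximal sample depth $D_n^*$ tends to $(1-\varepsilon)/2$, and $\sup_{\theta\in M_n}\operatorname{dist}(\theta,M(P_\varepsilon))\to0$, both in probability.

Fix $\eta>0$. The following statements hold with probability tending to one. Suppose that $\theta\in M_n$ has level at most $s_\varepsilon-\eta$, and put $\theta'=\theta+(\eta/2)(a-\theta)$. Then $\theta'$ is within $o_P(1)$ of some $\theta_{s'}$ with $0\le s'\le s_\varepsilon-\eta/2$. Consequently
\begin{equation}\label{margin}
D(\theta',P_0)+\delta\ge1/2+c_0 .
\end{equation}

(i) By (\ref{margin}), $m+V_n(\theta')>nD_n^*$. By Lemma \ref{monotone}, $U_n(\theta')\ge U_n(\theta)\ge nD_n^*$. So $\theta'\in M_n$, and its level exceeds that of $\theta$. A point of $M_n$ of maximal level must therefore have level above $s_\varepsilon-\eta$.

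(ii) We show that every test counts more than $nD_n^*$ observations at $\theta'$, which is a contradiction. Put $\omega=\ell(a-\theta')$, and let $\omega_0>0$ be a small constant.

If $\omega\le-\sigma_n$, then $\ell(\theta)-\ell(\theta')\ge\eta\sigma_n/2$. The set $\{y:\ell(\theta')\le\ell(f(y))<\ell(\theta)\}$ has probability at least $c_0\sigma_n$, so by (E3) it contains an observation. The count at $\theta'$ thus exceeds the count at $\theta$, which is at least $nD_n^*$.

If $-\sigma_n<\omega\le\omega_0$, then $|\ell(w)|\le C\omega_0+o_P(1)$. The region counted at $\theta'$ therefore has $P_0$-probability at least $1/2-C\omega_0-o_P(1)$. It contains the set $\{y:\ell(f(y))-\ell(a)\ge\sigma_n\}$, whose $N(x,\sigma_n^2I)$-probability is at least a constant $c_1>0$ not depending on $\omega_0$. In the scatter case this uses $(u^tx)^2=\beta\pm\ell(w)\ge\beta/2$. It suffices to choose $\omega_0$ with $C\omega_0<\delta c_1/2$.

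If $\omega>\omega_0$, the region has $N(x,\sigma_n^2I)$-probability $1-o(1)$, uniformly in $\ell$, and (\ref{margin}) applies. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{plane}.} We repeatedly use the gambler's ruin formula: a walk with up-steps at rate $\lambda_+$ and down-steps at rate $\lambda_-<\lambda_+$ never falls below its starting point with probability $1-\lambda_-/\lambda_+$. When a line turns about $(v,0)$, $v>0$, it meets Poisson points to the left and to the right of the pivot at rates $\psi(v)$ and $\psi(v)-v$ per unit of slope. The corresponding probability is $v/\psi(v)$. In particular $\Pr(\mathcal E)=R/\psi(R)$.

\emph{Step 1: geometry.} In the scatter case we identify $y$ with $-y$. The region counted by a test at $\theta$ is then one of the two closed sides of a line. For location, the line passes through $\theta$. For scatter, it is tangent to the ellipse $y^t\theta^{-1}y=1$, and its sides are the slab between it and its mirror image and the closed complement of that slab.

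Call such a line \emph{critical} if it passes through $x$. A parameter near $\{\theta_s:0\le s<1\}$ has $q$ critical lines, which do not change when it moves toward $a$. Its blind tests form $q$ open arcs, whose $2q$ endpoints are the sides of the critical lines. The level and the critical lines can be prescribed freely, and they determine $\theta$ smoothly. For scatter this holds because the binary form $a-\theta$ is determined by its two null directions and its value at $e$.

All the $\theta_s$ have the same critical lines $L_j^0$, $j\le q$. For each $j$ take orthonormal coordinates $(h,z)$ in which $L_j^0$ is $z=0$, its point nearest to $0$ is $(0,0)$, and $x=(R,0)$. For scatter, let the slab be the lower side. The density of a clean observation at $(h,0)$ is $\gamma\varphi(h)$, with $\gamma=\varphi(0)$ or $\gamma=2\varphi(\sqrt\beta)$. If a line $L$ has equation $z=g(h)$ with $g$ small, its lower side has clean probability
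\[
\mu(L)=1/2+\gamma g(0)+O(\|g\|^2),\qquad\|g\|=|g(0)|+|g'| .
\]
Near $L_j^0$, the lines of the tests at $\theta_s$ turn about $(sR,0)$, exactly for location and to first order for scatter. Indeed, if $u$ is the unit normal of $L_j^0$ with $u^tx=\sqrt\beta$, the point of tangency is $\theta_su/\sqrt\beta=(1-s)\sqrt\beta\,u+sx$.

Finally, for $s>0$ the clean probability of a blind test at $\theta_s$ exceeds $1/2$ by at least a constant times its distance to the endpoints of its arc. This follows from $\ell(\theta_s-\theta_0)=s\ell(w)<0$, since the zeros of $\ell(w)$ are simple.

\emph{Step 2: the Poisson limit.} Condition on $N$, and put $k=\lceil N/2\rceil$ and $\iota=2k-N$. Since $N$ is binomial, $\iota$ is asymptotically uniform on $\{0,1\}$.

Turn a line about $x$ through a small fixed angle containing $L_j^0$, in the direction in which $\mu$ increases. Let $L_j$ be the first position with at least $k$ clean observations on or below the line. With probability tending to one, $L_j$ passes through one observation, which has $h<R$, and the count is exactly $k$.

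Fix $X_j=(h_j,\zeta_j/\sqrt N)$ with $h_j<R$, for $j\le q$, and let $L'_j$ join $x$ to $X_j$. Then $L_j=L'_j$ for all $j$ exactly when
\begin{enumerate}
\item[(a)] each $L'_j$ has $k$ clean observations on or below it, and
\item[(b)] all earlier positions have fewer.
\end{enumerate}
We have $\sqrt N\{\mu(L'_j)-1/2\}\to\gamma\zeta_jR/(R-h_j)$. The lines cut the plane into $2^q$ cells, whose probabilities have positive limits. By the multinomial local limit theorem, $N^{q/2}\Pr(\text{a})$ converges to a centered normal density on $\mathbb R^q$, evaluated at $(\gamma\zeta_jR/(R-h_j))_{j\le q}$. Multiply by the number of choices of the indices, which is asymptotic to $N^q$, and by the densities $\gamma\varphi(h_j)\,dh_j\,d\zeta_j/\sqrt N$. Integrating the limit over the $\zeta_j$ gives the measure
\begin{equation}\label{palm}
\prod_{j\le q}(1-h_j/R)_+\,\varphi(h_j)\,dh_j .
\end{equation}

Given (a), the cell counts divided by $N$ still converge to the cell probabilities, because $\Pr(\text{a})$ is only polynomially small. Given these counts, the remaining observations are independent within their cells. Rescale them by
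\[
(h,z)\longmapsto\big(h,\gamma N\{z-L'_j(h)\}\big).
\]
On each window $|z|\le T(1+|h|)$, the $q$ rescaled configurations converge to independent Poisson processes with intensity $\varphi(h)\,dh\,dz$.

Let $C_n(L)$ be the number of clean observations on or below $L$. The lines within distance $\tau$ of $L'_j$ sweep a set of probability $O(\tau)$. By (E1), applied in each cell, the fluctuations of $C_n$ over these lines have expected supremum $O(\sqrt{N\tau})$. Apply Markov's inequality at the scales $\tau=2^i/N$ and sum, as in Kim and Pollard (1990, Lemma 4.1). For every $\eta>0$ this gives
\begin{equation}\label{peel}
\big|C_n(L)-k-N\{\mu(L)-\mu(L'_j)\}\big|\le\eta N\|L-L'_j\|+O_P(1),
\end{equation}
uniformly over $L$ in a fixed neighborhood of $L_j^0$.

By (\ref{peel}), the event (b) is decided within a large window, except with small probability. Its conditional probability therefore tends to $\Pr(\mathcal E)^q=\{R/\psi(R)\}^q$. The measure (\ref{palm}) has total mass $\{\psi(R)/R\}^q$, so the limits just computed have total mass one. By Fatou's lemma, no probability escapes to unbounded $(h_j,\zeta_j)$.

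We conclude that the rescaled configurations around the $L_j$ converge in distribution to those defining the $F_j$. Also, (\ref{peel}) holds with $L_j$ in place of $L'_j$.

\emph{Step 3: the blind counts.} Let $K^{(n)}(s)$ be the maximum of $U_n(\theta)-k$ over the parameters of level $s$ whose critical lines lie in the swept angles. It is nondecreasing in $s$, by Lemma \ref{monotone}. Fix $s\in(0,1)$.

The value $U_n(\theta)$ is at most the count on either closed side of a critical line $L$ of $\theta$. By (\ref{peel}), $U_n(\theta)-k\le O_P(1)-c_0N\|L-L_j\|$. On the other hand, suppose that the critical lines are within $T/N$ of the $L_j$. Then a blind test at distance $\tau$ from the endpoints of its arc counts at least $k+c_0N\tau-O_P(1)$ observations. For small $\tau$ this follows from Step 1 and (\ref{peel}), and for the remaining $\tau$ from Step 1 and (E1).

Hence $K^{(n)}(s)$ is bounded in probability, and it is determined by lines within $O_P(1/N)$ of the $L_j$. These lines involve only the finitely many points in a window. The same holds for $K$, locally uniformly in $s$.

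After rescaling, the lines of the tests near $L_j$ converge in $C^1$, as a family, to the lines $g$ through a point $(sR,z_j)$. The heights $z_j$ can be chosen independently. The lower side of $g$ is blind when $g(R)<0$, and it counts $k+F_j(g)$ observations. The upper side is blind when $g(R)>0$, and it counts $k-\iota-F_j^\circ(g)$.

Almost surely no point of the limit configuration has $h=sR$. Also, the lines that join two points, or one point and $(R,0)$, cut $h=sR$ at distinct heights. So the possible orders in which a turning line meets the points of a window are stable under small perturbations. It follows that $K$ is almost surely constant near any fixed $s$, and that the finite-dimensional distributions of $K^{(n)}$ converge to those of $K$.

\emph{Step 4: the deepest set.} Let $S_n$ be the least level in $M_n$. By Theorem \ref{fixed}(i) and convexity, the Hausdorff distance from $M_n$ to the segment joining $\theta_{S_n}$ and $\theta^*_\varepsilon$ tends to $0$ in probability. It remains to show that $S_n$ converges in distribution to $S$.

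Fix $s\in(0,s_\varepsilon)$. The maximizers defining $K^{(n)}(s)$ approach $\theta_s$, where (\ref{margin}) holds. With probability tending to one, their depth is therefore $U_n/n$. Together with Lemma \ref{monotone} and Theorem \ref{fixed}(i), this shows that for small $\eta>0$, with probability tending to one,
\[
K^{(n)}(s_\varepsilon-\eta)\le nD_n^*-k\le K^{(n)}(s_\varepsilon+\eta),\qquad
S_n\le s\iff K^{(n)}(s)=nD_n^*-k .
\]
Let $n\to\infty$ and then $\eta\to0$. We obtain $\Pr(S_n\le s)\to\Pr\{K(s)=K(s_\varepsilon)\}=\Pr(S\le s)$.

\emph{Step 5: proof of (i).} Since $K$ is almost surely constant near each fixed point, $S$ has no atom in $(0,s_\varepsilon]$. To exclude an atom at $0$, we show that $K_j(0+)=-\infty$.

Suppose that $K_j(s)\ge-B$ for all $s>0$. Along the lines through $(R,0)$, the count $F_j$ tends to $\pm\infty$. So the maximizing heights $z$ are bounded above by some $T>0$, which we may take to be an integer. The walk $c\mapsto F_j(T+1-ch)$ is symmetric before conditioning, so it falls below $-B$ at some $c>(T+1)/R$. If $sR<1/c$, the parallel line $g$ through $(sR,z)$ lies lower. Then $g(R)<0$ and $F_j(g)<-B$, a contradiction.

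Now let $\iota=1$. Let $g_0$ be the line through $(sR,z)$ and $(R,0)$, which carries at most one point. Tilting $g_0$ slightly in both directions shows that the two inner minima defining $K_j(s)$ have sum at most $F_j(g_0)-1-F_j^\circ(g_0)\le0$. Hence $K_j(s)\le0$. Equality requires that $F_j(g_0)=0$ and that $g_0$ carry a point with $h\le sR$.

The event $\mathcal E$ then excludes $z<0$. If $z>0$, the constant function $g=z$ gives $-1-F_j^\circ(g)\le-1$. So equality requires $z=0$. Thus $K_j(s)=0$ exactly when $H\le sR$ and the two walks obtained by turning the line about $(sR,0)$ never fall below their starting points.

These walks use disjoint quadrants, so before conditioning they are independent. Their survival implies $\mathcal E$, because a line with $g(R)=0$ and $g(0)<0$ lies strictly below its parallel through $(sR,0)$. Therefore
\[
\Pr\{K_j(s)=0\mid\iota=1\}=\frac{\psi(R)}{R}\Big\{\frac{sR}{\psi(sR)}\Big\}^2\int_{-\infty}^{sR}\frac{(R-h)\varphi(h)}{\psi(R)}\,dh=\pi(s).
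\]
The event $\{\iota=1,\ K(s)<0=K(s')\}$ has probability $\{\pi(s')^q-\pi(s)^q\}/2$, and it implies $s\le S\le s'$. Both factors of $\pi$ are strictly increasing on $(0,1)$, so this probability is positive.

\emph{Step 6: proof of (ii).} Fix $v_0\in(0,1)$ and put $\varsigma=s_\varepsilon R$, which tends to $0$. We show that $\Pr\{K(v_0s_\varepsilon)=K(s_\varepsilon)\}\to0$. The conditioning may be dropped, since $\mathcal E$ has a fixed positive probability.

For $v\in\{v_0,1\}$, write the lines as $g(h)=y/\varsigma-c(h-v\varsigma)/\varsigma^2$. The Poisson part of $F(g)$ has mean $g(0)=(y+vc)/\varsigma$. For bounded $(y,c)$, the vertical shift by $g(0)$ contributes fluctuations that are uniformly $o_P(1/\varsigma)$. By Donsker's theorem, $\varsigma F(g)$ converges in distribution to $y+vc+\mathbb B(c)$. The convergence is uniform on compact sets and joint in the two values of $v$, and $\mathbb B$ is one two-sided Brownian motion, with variance $\sqrt{2/\pi}\,|c|$.

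The dyadic argument for (\ref{peel}) gives $|F(g)-g(0)|\le\eta\varsigma\|g\|+O_P(1/\varsigma)$, uniformly in $g$. So only values of $(y,c)$ that are bounded in probability matter. In the limit, the conditions $g(R)<0$ and $g(R)>0$ become $c\ge0$ and $c\le0$. Maximizing over $y$, we find that $\varsigma K_j(vs_\varepsilon)$ converges, jointly in $v$ and $j$, to
\[
\tfrac12\Big[\inf_{c\ge0}\{vc+\mathbb B_j(c)\}+\inf_{c\ge0}\{vc-\mathbb B_j(-c)\}\Big].
\]
Almost surely both infima are attained at some $c>0$. This expression is therefore strictly increasing in $v$, and so is its minimum over $j$. The claim follows. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{nolimit}.} The set $M_n$ is convex and has dimension at most $3$. By the Minkowski--Radon inequality, the level of its centroid is at least a quarter of the range of levels away from each extreme. So this level lies between $S_n$ and $(S_n+3s_\varepsilon)/4+o_P(1)$. By Theorem \ref{plane}(i), the events $\{S_n<0.2\,s_\varepsilon\}$ and $\{S_n>0.9\,s_\varepsilon\}$ both have positive limiting probabilities. On the first the level is at most $0.8\,s_\varepsilon+o_P(1)$, and on the second it exceeds $0.9\,s_\varepsilon$. \hfill$\square$

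\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adrover, J. G. and Ruiz, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.
\item Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 236--251.
\item Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. \emph{Ann. Statist.} 27, 1616--1637.
\item Bo\v{c}inec, F. and Nagy, S. (2025). Location and scatter halfspace median under $\alpha$-symmetric distributions. arXiv:2512.07634.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
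\item Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. \emph{Ann. Statist.} 30, 1737--1759.
\item Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20, 1803--1827.
\item Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 127--151.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Mass\'e, J.-C. (2002). Asymptotics for the Tukey median. \emph{J. Multivariate Anal.} 81, 286--300.
\item Mizera, I. and Volauf, M. (2002). Continuity of halfspace depth contours and maximum depth estimators: diagnostics of depth-related methods. \emph{J. Multivariate Anal.} 83, 365--388.
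\item Molchan, G. (2017). Survival exponents for fractional Brownian motion with multivariate time. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 14, 1--7.
\item Nolan, D. (1999). On min-max majority and deepest points. \emph{Statist. Probab. Lett.} 43, 325--333.
\item Paindaveine, D. and Van Bever, G. (2018). Halfspace depths for scatter, concentration and shape matrices. \emph{Ann. Statist.} 46, 3276--3307.
\item Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
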